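# A Randomized Algorithm for Linear Programming That Uses $O(n^{1/2-\beta}L)$ Scaled Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of this paper is a randomized algorithm that reduces the duality gap of a linear program in $n$ nonnegative variables to $2^{-L}$ with an expected number $O(n^{1/2-\beta}L)$ of scaled projections, where $\beta=1/15000$ and $L\ge\log n$. A scaled projection rescales the variables and projects one vector onto the null space of the constraint matrix. It is the linear system solved in an iteration of an interior-point method, and such methods use $O(\sqrt n\,L)$ of them.

Our algorithm has no other access to the constraint matrix, which may be arbitrary, and every projected vector is counted. It starts from a strictly feasible primal-dual pair whose complementary products lie between $2^{-O(L)}$ and $2^{O(L)}$. The bound concerns projections only. Between projections the algorithm solves explicit convex programs exactly, in real arithmetic, and this work is not counted. We do not claim a better running time.

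**Key Words:** Linear program, interior method, projection, query complexity, randomized algorithm.

## 1. Introduction

Karmarkar's algorithm [11] solves a linear program in $O(nL)$ iterations. Renegar [16] lowered the count to $O(\sqrt n\,L)$ by following the central trajectory, and Ye [20] and Freund [6] obtained the same count by reducing a potential function. Freund's version shows how little such a method needs from the constraint matrix $A$: an iteration rescales the variables and projects a gradient onto the null space. He also showed that the potential function parameter $n+\sqrt n$ minimizes his bound within a one-parameter family. This leaves open whether the factor $\sqrt n$ belongs to that family, or to every algorithm built from scaling and projection.

Lee and Sidford [13] replaced $n$ by the rank of $A$, up to logarithmic factors, which does not help when the rank is $n/2$. Smaller exponents are known for unit-capacity flows [14, 12] and for flows and $\ell_\infty$ regression at low accuracy [2, 5]. Lower bounds of order $n^{1/3}$ [19] and $n^{1/2-\epsilon}$ [15] are known for particular algorithms. Recently Jiang, Kyng and Zöcklein [8] solved linear programs in matrix multiplication time with logarithmically many long steps, but each step forms a whole projection matrix. To our knowledge, no bound with exponent below $1/2$ was known for the total number of projections on general linear programs.

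In this paper we prove such a bound (Theorem 2.1). The algorithm is randomized, it uses arbitrary positive diagonal scalings, and its work between projections is not counted. So the theorem says that $O(n^{1/2-\beta}L)$ projections carry enough information to solve the problem.

The algorithm works in phases, each of which reduces the gap by a constant factor. In Section 3 we divide a phase into stages along a path that replaces the central trajectory. A stage can be crossed faster than by short steps if one knows in advance which moves are nearly feasible. A random sketch of the projection matrix gives this knowledge. Such a sketch costs much more than one stage, so it is drawn once and used in every stage of the phase.

The difficulty is that the scaling changes from stage to stage, on more coordinates than the sketch has columns. In Section 4 we show that the old sketch still yields a model of the new projection, valid apart from a small set of coordinates. In Section 5 we give a cutting-plane method that rescales this set and uses the model to predict the end of the stage. Section 6 assembles the algorithm, and Section 7 contains concluding remarks.

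We borrow several ideas. The $\ell_1$ bound on a long step is classical, and is exploited in a fixed scaling in [8]. Combining a model of an unknown matrix with entropy-like local norms is due to Karmarkar, O'Carroll and Sidford [10], for matrix games. Reusing samples across subproblems whose solutions do not depend on them is the theme of [9], and the random rounding that enforces this is from [17]. Lemma 4.1 uses target following [7] with Darvay's direction [3].

## 2. Notation, Assumptions, and Preliminaries

We consider the pair

$$\text{LP: minimize } c^Tx \ \text{ s.t. } Ax=b,\ x\ge0,\qquad \text{LD: maximize } b^T\pi\ \text{ s.t. } A^T\pi+s=c,\ s\ge0,$$

where $A$ has $n$ columns and full row rank. Let $V$ be the null space of $A$. We are given a feasible pair $x^0>0$, $s^0>0$. The feasible pairs are then the nonnegative points of $(x^0+V)\times(s^0+V^\perp)$, and the duality gap is $x^Ts$.

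A *projection* takes a positive diagonal matrix $D$ and one vector $g$, and returns
$$[I-DA^T(AD^2A^T)^{-1}AD]\,g ,$$
the orthogonal projection of $g$ onto $D^{-1}V$. The rescaling $(x,s)\to(D^{-1}x,Ds)$ replaces $V$ by $D^{-1}V$. It preserves the products $x_js_j$ and the set of available operations.

**Theorem 2.1.** *Let $\beta=1/15000$ and $\chi=(x^0)^Ts^0/(n\min_j x^0_js^0_j)$. There is a randomized algorithm that, given $(x^0,s^0)$ and $\varepsilon\in(0,1)$, and with access to $A$ only through projections, always returns a strictly feasible pair with $x^Ts\le\varepsilon\,(x^0)^Ts^0$. For every instance, its expected number of projections is $O(n^{1/2-\beta}\log(n\chi/\varepsilon))$. Its other operations are carried out exactly and are not counted.*

If all $x_j^0s_j^0$ lie between $2^{-O(L)}$ and $2^{O(L)}$, this gives the bound in the abstract. We assume throughout that $n$ exceeds a large absolute constant, since $n$ projections determine $V$.

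The symbol $\tilde O$ hides powers of $\log n$. The vector of ones is $\mathbf 1$, and $e_j$ is a unit vector. For an index set $S$, $I_S$ is the projection onto the coordinates in $S$. For a matrix $Z$, we write $\|Z\|$, $\|Z\|_F$ and $\|Z\|_*$ for the operator, Frobenius and nuclear norms. We write $\|Z\|_{1,2}$ for the sum of the Euclidean norms of its rows, so that $\|Z\|_*\le\|Z\|_{1,2}$.

For differentiable convex $f$, let $B_f(a,b)=f(a)-f(b)-\nabla f(b)^T(a-b)$. If $h$ is convex and $b$ minimizes $f+h$ over a convex set containing $a$, then
$$B_f(a,b)\le (f+h)(a)-(f+h)(b).\tag{2.1}$$

We fix the parameters
$$\kappa=\lceil n^{1/14400}\rceil,\quad \lambda=\kappa^9,\quad \ell=\lambda^4,\quad \eta=\lambda^{-6},\quad J=\eta^{-12},\quad r=\frac{\kappa\sqrt n}{J},\quad T=\ell\Big\lceil \frac{r}{\kappa^2\ell}\Big\rceil .$$
A phase will have $J$ stages, each costing about $T$ projections. Note that $JT=O(\sqrt n/\kappa)$.

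**Proposition 2.2 (One Phase).** *Suppose $x,s>0$ satisfy $x_js_j\ge\mu/4$ for all $j$ and $x^Ts\le8n\mu$. With an expected number $\tilde O(\sqrt n/\kappa)$ of projections we can find positive $x^+\in x+V$ and $s^+\in s+V^\perp$ such that $x_j^+s_j^+\ge\mu$ for all $j$ and $(x^+)^Ts^+\le2n\mu$.*

We call a pair with the last two properties *$\mu$-centered*. The proposition is proved in Section 6.

*Proof of Theorem 2.1.* Rescale so that $x^0=s^0=v^0$, and let $\mu=\|v^0\|_\infty^2$. For $0<\zeta\le\sqrt\mu$, put $p=v^0+\zeta\mathbf 1$ and consider pairs in $(p+V)\times(p+V^\perp)$. For $\zeta=\sqrt\mu$, one phase started at $(p,p)$ gives a $\mu$-centered pair.

Any such pair has $p^T(x+s)=x^Ts+\|p\|^2\le6n\mu$. Its midpoint with $(v^0,v^0)$ lies in the affine spaces for $\zeta/2$ and satisfies the hypothesis of Proposition 2.2. So each further phase halves $\zeta$.

The same inequality gives $x_j,s_j\ge v^0_{\min}/(6n)$. After $O(\log(n\chi))$ phases we have $\zeta\le v^0_{\min}/(12n)$. Then $(x-\zeta\mathbf 1,s-\zeta\mathbf 1)$ is strictly feasible and satisfies the hypothesis again.

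A $\mu$-centered pair also satisfies the hypothesis with $\mu/4$ in place of $\mu$. Since $\mu\le(x^0)^Ts^0$, another $O(\log(n/\varepsilon))$ phases finish the work. Finally, $\tilde O(\sqrt n/\kappa)=O(n^{1/2-\beta})$. ∎

## 3. A Path That Replaces the Central Trajectory

From now on we consider one phase. We rescale so that $\mu=1$ and $x=s=v$. Thus $v_j\ge1/2$ and $\|v\|^2\le8n$, and $V$ denotes the rescaled subspace.

Let $R=\ln(20n)$, $\delta=1/(200R)$ and $\varphi(t)=e^t+\delta t$. For $\theta\in\mathbb R^n$, define componentwise
$$x(\theta)=\varphi(\theta),\qquad s(\theta)=\varphi(-\theta).$$
With $\delta=0$ this would be the hyperbola $x_js_j=1$. The linear term makes $s_j$ keep moving when $x_j$ is large, which is needed in Lemma 5.1.

Define $f$ by $f'(\varphi(t))=-\varphi(-t)$ and $f(1)=-1/2$. Then $f'$ increases from $-\infty$ to $\infty$. Differentiation shows that $f(a)+f(b)+ab=0$ at $(a,b)=(\varphi(t),\varphi(-t))$. For fixed $b$ this point minimizes the left side, so
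$$f(a)+f(b)+ab\ge0\quad\text{for all real }a,b.\tag{3.1}$$

For any $p,p'$ there is a unique $\theta=\theta(p,p')$ with $x(\theta)\in p+V$ and $s(\theta)\in p'+V^\perp$. Indeed, these are the optimality conditions for minimizing $\sum_jf(x_j)+(p')^Tx$ over $p+V$. We measure distance by
$$\Delta(\theta,\theta')=-(x(\theta)-x(\theta'))^T(s(\theta)-s(\theta')),$$
whose $j$th term is at least $2\cosh(\theta_j-\theta'_j)-2\ge0$.

**Lemma 3.1.** *Let $\theta_\tau=\theta(p_\tau,p'_\tau)$, where $p_\tau$ and $p'_\tau$ are affine in $\tau$. For $0<\tau<1$,*
$$\Delta(\theta_0,\theta_1)=\frac{\Delta(\theta_0,\theta_\tau)}{\tau}+\frac{\Delta(\theta_\tau,\theta_1)}{1-\tau}\ \ge\ \Big(\sqrt{\Delta(\theta_0,\theta_\tau)}+\sqrt{\Delta(\theta_\tau,\theta_1)}\Big)^2 .$$

*Proof.* Let $a=x(\theta_1)-x(\theta_0)$ and $a'=x(\theta_\tau)-x(\theta_0)$, and define $b,b'$ in the same way from $s$. Then $a'-\tau a\in V$ and $b'-\tau b\in V^\perp$, so
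$$0=\frac{(a'-\tau a)^T(b'-\tau b)}{\tau(1-\tau)}=\frac{(a')^Tb'}{\tau}+\frac{(a-a')^T(b-b')}{1-\tau}-a^Tb .$$
The inequality is Cauchy–Schwarz. ∎

For $k=0,\dots,J$, let
$$p^k=(1-k/J)\mathbf 1+(k/J)(v-0.01\cdot\mathbf 1),\qquad \theta^k=\theta(p^k,p^k).$$
Note that $\theta^0=0$, $p_j^k\ge0.49$ and $\|p^k\|^2\le8n$. *Stage $k$* is the move from $\theta^{k-1}$ to $\theta^k$.

**Lemma 3.2.**

(a) *$\sum_j2\cosh\theta^k_j\le19n$. In particular $\|\theta^k\|_\infty\le R$.*

(b) *The pair $x^+=x(\theta^J)+0.01\cdot\mathbf 1$, $s^+=s(\theta^J)+0.01\cdot\mathbf 1$ lies in $(v+V)\times(v+V^\perp)$, is positive, and has $x_j^+s_j^+\ge1.01$ and $(x^+)^Ts^+\le1.3n$.*

(c) *$\sum_{k=1}^J\Delta(\theta^{k-1},\theta^k)\le20n/J$.*

*Proof.* We have $\varphi(t)+\varphi(-t)=2\cosh t$ and $\varphi(t)\varphi(-t)\le1$. Orthogonality gives, at $\theta^k$,
$$(p^k)^T(x+s)=x^Ts+\|p^k\|^2\le9n,\tag{3.2}$$
and (a) follows.

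By (a), $\delta|\theta^J_j|\le0.005$. So $x_j^+-e^{\theta_j^J}$ and $s_j^+-e^{-\theta_j^J}$ lie in $[0.005,0.015]$. Together with (a), this gives (b).

Repeated use of the identity in Lemma 3.1 shows that the sum in (c) equals $\Delta(0,\theta^J)/J$. Also $\Delta(0,\theta^J)\le1.01\sum_j(e^{|\theta^J_j|}+0.01)\le20n$. ∎

The next lemma is the short-step method for this path.

**Lemma 3.3 (Correction).** *Given $\theta$ with $\|\theta\|_\infty\le R+1$, we can compute $\theta^k$ to within $n^{-40}$ deterministically, with $\tilde O(1+\sqrt{\Delta(\theta,\theta^k)})$ projections.*

*Proof.* Let $x=x(\theta)$, $s=s(\theta)$, and $\theta_\tau=\theta(x+\tau(p^k-x),\,s+\tau(p^k-s))$. Put $d_j^2=\varphi'(\theta_j)/\varphi'(-\theta_j)$ and $\gamma_j^2=\varphi'(\theta_j)\varphi'(-\theta_j)\ge1$. Let $D=\operatorname{diag}(d)$, and let $P$ project onto $D^{-1}V$. For $\theta'_j=\theta_j+h_j/\gamma_j$, write
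$$D^{-1}(x(\theta')-x)=h+\epsilon_1(h),\qquad D(s(\theta')-s)=-h+\epsilon_2(h).$$
Since $\varphi'(t+u)/\varphi'(t)\in[e^{-|u|},e^{|u|}]$, both $\epsilon_i$ vanish at $0$ and are $0.29$-Lipschitz on the ball $\|h\|\le1/4$. The condition $\theta'=\theta_\tau$ reads
$$h=\tau g-(I-P)\epsilon_1(h)+P\epsilon_2(h),\qquad g=(I-P)D^{-1}(p^k-x)-PD(p^k-s).$$

Take $\tau=\min\{1,1/(8\|g\|)\}$. The right side maps the ball to itself and contracts by a factor $1/2$. So $O(\log n)$ projections give $\theta_\tau$ to within $n^{-40}$. If $\tau=1$, we are done.

Otherwise $\|h\|\ge1/12$, so $\Delta(\theta,\theta_\tau)\ge e^{-1/2}\|h\|^2>1/256$. By Lemma 3.1, replacing $\theta$ by $\theta_\tau$ lowers $\sqrt{\Delta(\theta,\theta^k)}$ by $1/16$, and we repeat. Throughout, $\Delta(\theta,\theta^k)=O(n^3)$, hence $e^{|\theta_j|}=O(n^4)$. The error $n^{-40}$ therefore leaves a decrease of at least $1/20$. ∎

Lemmas 3.2(c) and 3.3 complete a phase with $\tilde O(\sqrt n)$ projections. To do better, we will start each correction from a good prediction.

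## 4. A Model of the Projection Built from an Old Sketch

In this section and the next we fix a stage $k$ and write $p=p^k$ and $\theta^*=\theta^k$. We are given $\hat\theta$ with $\|\hat\theta-\theta^{k-1}\|_\infty\le2n^{-20}$. Let $(x^*,s^*)$ and $(\hat x,\hat s)$ be the corresponding pairs.

We rescale only the coordinates that have moved far. Let $\Lambda=\eta^3r$ and $F=\{j:e^{|\hat\theta_j|}>\Lambda\}$. Let $D$ have entries $d_j=e^{\hat\theta_j/2}$ on $F$, and $1$ elsewhere. We represent a pair $(x,s)$ by
$$w=(y,z)=r^{-1}\big(D^{-1}(x-p),\ D(s-p)\big)\in\mathbb R^{2n},$$
and so obtain $w^*$ and $\hat w$. Then $w^*$ lies in $\mathcal V=D^{-1}V\times DV^\perp$.

Let $H$ project onto $\mathcal V^\perp$, and let $H_0$ project onto $(V\times V^\perp)^\perp$. Multiplying a vector by either matrix takes two projections. The spaces $V$ and $D^{-1}V$ share a subspace of codimension at most $|F|$, and $|F|\le20n/\Lambda$ by Lemma 3.2(a). Hence $\Xi=H-H_0$ satisfies
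$$\|\Xi\|\le1,\qquad \|\Xi\|_F^2\le4|F|\le q:=80n/\Lambda .$$
Note that $q\le80\,\eta^{-15}\sqrt n$.

We first show that, on a small set, it is cheap to decide which of $x_j^*$ and $s_j^*$ may be large. Let $\omega=\eta^{-33}$.

**Lemma 4.1 (Signs).** *Let $S\subset\{1,\dots,n\}$ have $|S|\le q\eta^{-12}$. With $O(n^{1/4}\eta^{-46.5})$ projections we can partition $S$ into $S'$ and $S''$ so that*
$$\sum_{j\in S''}(x^*_j)_++\sum_{j\in S'}(s^*_j)_+=O(n/\omega).$$

*Proof.* Start from $x=s=p$. Move a target $u$ in steps of length at most $1/16$, along a segment, from $p$ to the vector that equals $\max\{p_j,\omega\}$ on $S$ and $p_j$ elsewhere. There are at most $16\,\omega\sqrt{|S|}+1$ steps.

We maintain $\|\sqrt{xs}-u\|\le1/16$, with products and roots taken componentwise. After the target has moved, rescale so that $x=s=v'$, and let $P$ project onto the rescaled $V$. Put $h=(2P-I)(u-v')$, so $\|h\|\le1/8$. The pair $(u+h,u-h)$ is positive and lies in the same affine spaces. Its products are $u_j^2-h_j^2$, so the new error is at most $\|h\|^2/0.49<1/16$.

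Let $(\bar x,\bar s)$ be the last pair. Since $\omega^2|S|\le n$, we have $p^T(\bar x+\bar s)=\bar x^T\bar s+\|p\|^2=O(n)$. Also $x^*,s^*\ge-\mathbf 1$, so $p^Tx^*=O(n)$ by (3.2). The identity $(x^*-p)^T(\bar s-p)=0$ now gives $(x^*+\mathbf 1)^T\bar s=O(n)$. Likewise $(s^*+\mathbf 1)^T\bar x=O(n)$.

Put $j\in S'$ if $\bar x_j\ge\bar s_j$, and $j\in S''$ otherwise. The larger of these two numbers is at least $\omega/2$, which proves the bound. ∎

Let $\alpha=\eta^4$, $m=\lceil\alpha^{-2}\ln n\rceil$ and $\vartheta=\eta^2/\sqrt T$. The *sketch* consists of independent Gaussian matrices $\Gamma_1,\dots,\Gamma_m$, scaled as in Proposition A.2, together with the products $H_0\Gamma_i$. Each matrix has $2n$ rows and $O(\vartheta^{-2}\log n)$ columns. The sketch does not depend on the stage, and it costs
$$\tilde O(\eta^{-12}T)=\tilde O(JT)\ \text{ projections.}\tag{4.1}$$

The sketch describes $H_0$, whereas we need $H$. We will project out a small subspace, outside of which the two matrices nearly agree. No single subspace serves for all directions, so we choose a sequence of them by online learning over the convex set
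$$\mathcal K=\{(Q,W):\ 0\preceq Q\preceq W,\ W\text{ diagonal of order }2n,\ \operatorname{tr}W\le1\}.$$

**Algorithm 1 (Model).**

*Step 0. Initialize.* Set $\mathcal A=\mathcal B=\emptyset$. Perform Steps 1–5 for $i=1,\dots,m$.

*Step 1. Choose weights.* Choose $(Q_i,W_i)\in\mathcal K$ by the rule of Proposition A.3, applied to the payoffs $G_1,\dots,G_{i-1}$.

*Step 2. Fix signs.* Let $S_i=\{j:(W_i)_{jj}\ge\alpha^3/q\}$. Apply Lemma 4.1 to the indices $j\le n$, not yet classified, for which $j$ or $n+j$ lies in $S_i$. For $j\in S'$, add $j$ to $\mathcal A$ and $n+j$ to $\mathcal B$. For $j\in S''$, do the reverse. Call the resulting sets $\mathcal A_i$ and $\mathcal B_i$.

*Step 3. Choose a subspace.* Let $E_i$ project onto the span of the eigenvectors of $Q_i$ with eigenvalue at least $\alpha^2/q$ and of the vectors $e_j$ with $(W_i)_{jj}\ge\alpha/q$. Let $\Pi_i=I-E_i$.

*Step 4. Estimate.* Find $\hat H_i$ with $0\preceq\hat H_i\preceq I$ such that all entries of
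$$\Pi_i\big(\hat H_i-\Gamma_i(H_0\Gamma_i)^T\big)\quad\text{and}\quad \Pi_i\big(\hat H_i-\Gamma_i(H_0\Gamma_i)^T\big)\Pi_i$$
are at most $\vartheta$ in absolute value. Give up if there is none. Draw a new Gaussian matrix $\Gamma'$ with $O(\log n)$ columns and compute $\Xi\Gamma'$. Let $N_i$ be diagonal with entries $2\|(\Xi\Gamma')^T\Pi_ie_j\|^2$.

*Step 5. Define the payoff.* Let $C_i=-(\Pi_i\hat H_iE_i+E_i\hat H_i\Pi_i)$ and $O_i=E_i(I-I_{\mathcal A_i})E_i$. Set
$$G_i(Q,W)=\operatorname{tr}\big((C_i+O_i)Q\big)+\operatorname{tr}\big((N_i-2I_{\mathcal B_i})W\big).$$

*Step 6. Output.* Return $\mathcal A$, $\mathcal B$ and
$$M=\frac1m\sum_i(\Pi_i\hat H_i\Pi_i+O_i),\qquad K=\frac1m\sum_iI_{\mathcal A_i}E_i .$$

Note that $0\preceq M\preceq2I$, that $\|K\|\le1$, and that the range of $K$ is supported on $\mathcal A$. The next lemma says that a nearly feasible move is small for $M$. Conversely, a move that is small for $M$ becomes nearly feasible after a correction on $\mathcal A$.

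**Lemma 4.2 (Accuracy of the Model).** *Suppose that $\hat\theta$ is independent of the sketch. With probability at least $1-n^{-3}$, Algorithm 1 does not give up, and every matrix $Z$ with at most $T$ columns, whose rows in $\mathcal B$ are zero, satisfies*
$$\|M^{1/2}Z\|_*\le\|HZ\|_*+O(\eta)\|Z\|_{1,2},\tag{4.2}$$
$$\|H(Z-KZ)\|_*\le2\|M^{1/2}Z\|_*+O(\eta)\|Z\|_{1,2}.\tag{4.3}$$

*Proof.* The matrix $\Pi_i$ is chosen before $\Gamma_i$ and $\Gamma'$ are used. By Proposition A.2 and a union bound, with the stated probability the following hold for all $i$:

- $H_0$ is a feasible choice in Step 4. Hence the entries of $\Pi_i(\hat H_i-H_0)$ and $\Pi_i(\hat H_i-H_0)\Pi_i$ are at most $2\vartheta$ in absolute value.
- $\|\Xi\Pi_ie_j\|^2\le(N_i)_{jj}\le4\|\Xi\Pi_ie_j\|^2$ for all $j$.

*First, we show that $G_i(Q_i,W_i)\le10\alpha$.* Drop the index $i$, and let $E^0$ project onto the eigenvectors chosen in Step 3. Then $E-E^0$ has rank at most $q/\alpha$, and $Q$ has norm at most $\alpha^2/q$ on the range of $I-E^0$. Therefore
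$$\|EQ\Pi\|_*=\|(E-E^0)Q\Pi\|_*\le\alpha,\qquad \|(E-E^0)Q^{1/2}\|_F^2\le\alpha .$$
The first bound gives $\operatorname{tr}(CQ)\le2\alpha$.

Write $Q=W^{1/2}UW^{1/2}$ with $0\preceq U\preceq I$. Then
$$\sum_{j\notin S_i}(Q^2)_{jj}=\sum_{j\notin S_i}\sum_lW_{jj}U_{jl}^2W_{ll}\le\alpha^3/q .$$
We have $E^0QE^0\preceq(q/\alpha^2)Q^2$ and $E^0QE^0\preceq W$. An index outside $\mathcal A_i$ is outside $S_i$ or in $\mathcal B_i$. Hence
$$\|(I-I_{\mathcal A_i})E^0Q^{1/2}\|_F^2\le\alpha+\operatorname{tr}(I_{\mathcal B_i}W),\qquad\text{and so}\qquad \operatorname{tr}(OQ)\le4\alpha+2\operatorname{tr}(I_{\mathcal B_i}W).$$
Finally, $\Pi e_j=0$ whenever $W_{jj}\ge\alpha/q$. So $\operatorname{tr}(NW)\le4(\alpha/q)\|\Xi\|_F^2\le4\alpha$. Adding the three bounds proves the claim.

*Next, we apply Proposition A.3.* Let a bar denote the average over $i$. For every $(Q,W)\in\mathcal K$ with $W$ zero on $\mathcal B$,
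$$\operatorname{tr}\big((\bar C+\bar O)Q\big)+\operatorname{tr}(\bar NW)\le O(\alpha).\tag{4.4}$$
Taking $Q=0$ shows that $\operatorname{tr}(\bar NW)=O(\alpha)$.

Now let $Q=W^{1/2}UW^{1/2}$, where $U$ is an orthogonal projection of rank at most $T$. Then $\sum_{j,l}|Q_{jl}|\le\|U\|_F\le\sqrt T$. Also $\|\Xi\Pi_iQ^{1/2}\|_F^2\le\operatorname{tr}(N_iW)$. Since $H-\hat H_i=\Xi+(H_0-\hat H_i)$, both
$$|\operatorname{tr}(\Pi_i(H-\hat H_i)Q)|\quad\text{and}\quad|\operatorname{tr}(\Pi_i(H-\hat H_i)\Pi_iQ)|$$
are at most $\sqrt{\operatorname{tr}(N_iW)}+2\vartheta\sqrt T$. Their averages over $i$ are therefore $O(\eta^2)$.

We have $\Pi_i\hat H_i\Pi_i-C_i=\Pi_i\hat H_i+\hat H_i\Pi_i-\Pi_i\hat H_i\Pi_i$. With $H$ in place of $\hat H_i$, the right side equals $H-E_iHE_i\preceq H$. Together with (4.4), this gives
$$\operatorname{tr}(MQ)\le\operatorname{tr}(HQ)+O(\eta^2).$$
Also, $I-K$ is the average of the matrices $\Pi_i+(I-I_{\mathcal A_i})E_i$. So $(I-K)^TH(I-K)$ is at most twice the average of $\Pi_iH\Pi_i+O_i$, and
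$$\operatorname{tr}\big((I-K)^TH(I-K)Q\big)\le2\operatorname{tr}(MQ)+O(\eta^2).$$
Proposition A.1(iii) turns these two inequalities into (4.2) and (4.3). ∎

## 5. Predicting the End of a Stage in $O(T)$ Further Projections

Call the stage *short* if $\Delta(\hat\theta,\theta^*)\le r^2$. Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and $\psi''(t)=1/(\eta^2+|t|)$. Put $\nu_j=1/\eta$ on $\mathcal B$ and $\nu_j=1$ elsewhere, and define
$$\Psi(w)=\sum_{j=1}^{2n}\nu_j\,\psi(w_j-\hat w_j).$$

**Lemma 5.1.** *If the stage is short, then $\Psi(w^*)\le r\ln^3n$.*

*Proof.* We treat the primal coordinates, as the dual ones are symmetric. Let $a=x_j^*-\hat x_j$ and $t=|\theta_j^*-\hat\theta_j|$, and let $\Delta_j$ be the $j$th term of $\Delta(\hat\theta,\theta^*)$. We have
$$|s_j^*-\hat s_j|\ge\delta\max\{1,e^{-\hat\theta_j}\}\min\{t,1\},$$
and $|a|\le3t\max\{1,e^{\hat\theta_j}\}$ when $t\le1$. Hence
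$$a^2\le3e^{\hat\theta_j}\Delta_j/\delta\ \ \text{ if }t\le1,\qquad |a|\le\min\{1,e^{\hat\theta_j}\}\Delta_j/\delta\ \ \text{ if }t>1 .$$
There are four cases.

1. If $j\in F$ and $t\le1$, then $(a/d_j)^2\le3\Delta_j/\delta$.
2. If $j\notin F$ and $|a|\le3\Lambda$, then $a^2\le3\Lambda\Delta_j/\delta$.
3. If $j\in F$ and $t>1$, then $|a|/d_j\le\Delta_j/(\delta\sqrt\Lambda)$.
4. If $j\notin F$ and $|a|>3\Lambda$, then $t>1$, so $|a|\le\Delta_j/\delta$. Also $|a|\le2x_j^*$, because $-1\le\hat x_j\le\Lambda+1$ and $x_j^*\ge-1$.

Write $w^*-\hat w=\xi+\xi'$, where $\xi$ collects cases 1 and 2. Then $\|\xi\|^2\le6\Lambda/\delta$ and $\|\xi'\|_1\le2r/\delta$. By case 3 and the $m$ uses of Lemma 4.1,
$$\|I_{\mathcal B}\xi'\|_1\le\frac{2r}{\delta\sqrt\Lambda}+O\Big(\frac{mn}{\omega r}\Big)=O(\eta r\log n).$$
Here we used $n/r^2\le\eta^{-24}$ and $\Lambda\ge\eta^{-2}$.

Apply $\psi(t)\le t^2/(2\eta^2)$ to $\xi$, and $\psi(t)\le|t|\ln(1+|t|/\eta^2)$ to $\xi'$. This gives $\Psi(w^*)=O(r\log^2n)$. ∎

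Next we bound the total movement of a sequence that is controlled by $\Psi$. Let $\sigma(t)=t/\sqrt{\eta^2+|t|}$ and $u_j(w)=\sqrt{\nu_j}\,\sigma(w_j-\hat w_j)$. By Proposition A.4(i),
$$\|u(w)-u(w')\|^2\le8B_\Psi(w,w'),\qquad\text{and in particular}\qquad\|u(w)\|^2\le8\Psi(w).\tag{5.1}$$

**Lemma 5.2.** *Let $w_0,\dots,w_N$, with $N\le n$, satisfy $\|u(w_0)\|^2=\tilde O(r)$ and*
$$\|u(w_{t'})-u(w_t)\|^2\le\tau_{t'}-\tau_t\quad(t<t'),\qquad\text{where }0\le\tau_0\le\dots\le\tau_N=\tilde O(r).$$
*Let $Z$ have at most $r$ columns. Suppose that each column is a convex combination of differences $w_{t'}-w_t$, with $t,t'$ in an interval of indices attached to that column. Suppose also that no pair $\{t,t+1\}$ lies in more than two of these intervals. Then $Z=Z'+Z''$, where the rows of $Z'$ in $\mathcal B$ are zero, and*
$$\|Z'\|_{1,2}=\tilde O(r),\qquad\|Z''\|_*=\tilde O(\eta r).$$

*Proof.* Let $U_j=\max_t|u_j(w_t)|$. We use the Rademacher–Menshov argument. Each interval $[0,t]$ is a union of $O(\log n)$ dyadic intervals. The squared increments of $u$ over the dyadic intervals of one length sum to at most $\tau_N$. Hence $\sum_jU_j^2=\tilde O(r)$.

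Let $W_j=\eta^2+\max_t|(w_t-\hat w)_j|$, and let $Z_j$ be row $j$ of $Z$. By Proposition A.4(i) and convexity,
$$\sum_j\nu_j\|Z_j\|^2/W_j\le8\tau_N .$$
If $W_j>2\eta^2$, then $\nu_jW_j\le4U_j^2$.

Let $Z'$ consist of the rows with $W_j>2\eta^2$ and $j\notin\mathcal B$. Cauchy–Schwarz gives $\|Z'\|_{1,2}=\tilde O(r)$. For the rows with $W_j>2\eta^2$ and $j\in\mathcal B$, we have $W_j/\nu_j\le4\eta^2U_j^2$, so their norms sum to $\tilde O(\eta r)$. The remaining rows form a matrix of rank at most $r$ and squared Frobenius norm at most $16\eta^2\tau_N$. Its nuclear norm is therefore $\tilde O(\eta r)$. ∎

Let $\Theta$ be diagonal, with entries $1/\lambda$ on $\mathcal A$, $\lambda$ on $\mathcal B$, and $1$ elsewhere. For $w=(y,z)$, write $w^\sharp=(z,y)$. This exchange interchanges $\mathcal A$ and $\mathcal B$. So $\Theta$ is a primal-dual rescaling, and it preserves $y^Tz$. Let $H'$ project onto $(\Theta\mathcal V)^\perp$. Multiplication by $H'$ takes two projections, and
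$$y^Tz=(H'\Theta w)^T(\Theta w)^\sharp,\qquad H'\Theta=H'\Theta H.\tag{5.2}$$

A *cut* is a homogeneous linear equation that holds on $\mathcal V$. The next algorithm takes a compact convex set $\mathcal C$ on which
$$\Psi(w)\le r\ln^3n\qquad\text{and}\qquad y^Tz\ge\kappa^{-4}.\tag{5.3}$$
It intersects $\mathcal C$ with cuts, and stops as soon as the *current set* is empty. A *plain iteration* finds the minimizer $w_t$ of $\Psi$ on the current set, and imposes the cut $(Hw_t)^Tw=0$.

**Algorithm 2 (Cuts).**

*Step 0. Initialize.* Perform one plain iteration. Perform Step 2 with $i=0$, and then Steps 1 and 2 for $i=1,\dots,T/\ell$.

*Step 1. Penalized iterations.* Define the convex nonnegative function
$$h_i(\xi)=\|M^{1/2}[Y_1,\dots,Y_{i-1},\xi]\|_*-\|M^{1/2}[Y_1,\dots,Y_{i-1}]\|_* .$$
Repeat the following $\ell+1$ times. Find the minimizer $\tilde w_t$ of $\Psi(w)+h_i(w-\bar w_{i-1})/\eta$ on the current set, and impose the two cuts
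$$(H'\Theta\tilde w_t)^T\Theta w=0,\qquad\big(H'(\Theta\tilde w_t)^\sharp\big)^T\Theta w=0 .$$

*Step 2. Plain iterations.* Perform $\ell$ plain iterations. Let $\bar w_i$ minimize $\|Hw\|$ over the convex hull of their iterates. If $i\ge1$, set $Y_i=\bar w_i-\bar w_{i-1}$.

The algorithm uses $O(T)$ projections. The plain iterations serve to exhibit a point that is feasible for the preceding penalized problems and has a small penalty.

**Lemma 5.3.** *If (4.2), (4.3) and (5.3) hold, then Algorithm 2 stops with an empty set.*

*Proof.* Suppose that the current set never becomes empty.

*The plain iterates.* Number them $w_0,w_1,\dots$. By (2.1) and (5.1), Lemma 5.2 applies to them with $\tau_t=8\Psi(w_t)$. The cuts make the residuals $Hw_t$ pairwise orthogonal, and give $\|Hw_t\|^2=(Hw_t)^T(w_t-w_{t-1})$. By Proposition A.1(i) and Lemma 5.2,
$$\sum_{t\ge1}\|Hw_t\|=\tilde O(r).$$

In each round, at least half of the $\ell$ residuals have norm at most twice the mean of that round. By orthogonality, the average of these residuals has norm at most $3\ell^{-1/2}$ times the mean. Since $\ell^{-3/2}=\eta$, we get $\sum_i\|H\bar w_i\|=\tilde O(\eta r)$. So the matrix $Y=[Y_1,Y_2,\dots]$ has $\|HY\|_*=\tilde O(\eta r)$. Split $Y$ by Lemma 5.2, and apply (4.2) to $Y'$. This yields
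$$\sum_ih_i(Y_i)=\|M^{1/2}Y\|_*=\tilde O(\eta r).\tag{5.4}$$

*The penalized iterates.* Let $w^{(i)}$ be the last plain iterate of round $i$, and set
$$\pi_i=\Psi(w^{(i)})-\Psi(w^{(i-1)})+h_i(Y_i)/\eta .$$
Then $\sum_i\pi_i=\tilde O(r)$ by (5.4). For a penalized iterate of round $i$, let $V_t$ be its objective value minus $\Psi(w^{(i-1)})$. The point $\bar w_i$ is feasible for this minimization, and $\Psi(\bar w_i)\le\Psi(w^{(i)})$. So $V_t\le\pi_i$. Applying (2.1) at $w^{(i-1)}$, we get
$$B_\Psi(\tilde w_t,w^{(i-1)})+h_i(\tilde w_t-\bar w_{i-1})/\eta\le V_t\le\pi_i.\tag{5.5}$$

For $t<t'$ in the same round, (2.1) and (5.1) give $\|u(\tilde w_{t'})-u(\tilde w_t)\|^2\le8(V_{t'}-V_t)$. For iterates in rounds $i<i'$, pass through $w^{(i-1)}$ and $w^{(i'-1)}$. This bounds the same quantity by $24(2\pi_i+\pi_{i+1}+\dots+\pi_{i'})$. So Lemma 5.2 applies to the penalized iterates with
$$\tau_t=24\Big(V_t+\pi_i+4\sum_{l<i}\pi_l\Big).$$
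Let $Z$ have as its columns the $T$ differences $Z_t=\tilde w_t-\tilde w_{t-1}$ within rounds. Write $Z=Z'+Z''$ as in that lemma.

Let $X$ have the columns $\tilde w_t-\bar w_{i-1}$, for all penalized iterates. Append these columns to $Y$ one at a time. By Proposition A.1(ii) and (5.5), a column from round $i$ raises $\|M^{1/2}\,\cdot\,\|_*$ by at most $\eta\pi_i$. Since $Z$ is the difference of two column submatrices of $X$, and $\ell\eta=\lambda^{-2}$,
$$\|M^{1/2}Z\|_*\le2\Big(\|M^{1/2}Y\|_*+(\ell+1)\eta\sum_i\pi_i\Big)=\tilde O(r/\lambda^2).$$
The same bound holds for $Z'$. Now use (5.2), (4.3), and the fact that $\Theta K=K/\lambda$:
$$\|H'\Theta Z\|_*\le\lambda\|H(Z'-KZ')\|_*+\lambda^{-1}\|Z'\|_*+\lambda\|Z''\|_*=\tilde O(r/\lambda).$$
Since $Z'$ vanishes on $\mathcal B$, we also have $\|\Theta Z\|_*\le\|Z'\|_*+\lambda\|Z''\|_*=\tilde O(r)$.

*The contradiction.* Let $\rho_t=H'\Theta\tilde w_t$. The first cuts in Step 1 make these vectors pairwise orthogonal, and give $\|\rho_t\|^2=\rho_t^TH'\Theta Z_t$. The second cuts give $\rho_t^T(\Theta\tilde w_{t-1})^\sharp=0$. So (5.2) and (5.3) imply $\rho_t^T(\Theta Z_t)^\sharp\ge\kappa^{-4}$ for each of the $T$ columns. By Cauchy–Schwarz and Proposition A.1(i),
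$$T^2\kappa^{-4}\le\Big(\sum_t\|\rho_t\|\Big)\Big(\sum_t\frac{\rho_t^T(\Theta Z_t)^\sharp}{\|\rho_t\|}\Big)\le\|H'\Theta Z\|_*\,\|\Theta Z\|_*=\tilde O(r^2/\lambda).$$
The left side is at least $r^2\kappa^{-8}$, and $\lambda=\kappa^9$. This is impossible for large $n$. ∎

It remains to choose $\mathcal C$. Define the convex function
$$\Phi(x,s)=\sum_j\big(f(x_j)+f(s_j)\big)+p^T(x+s)-p^Tp .$$
By (3.1), $\Phi(x,s)\ge-(x-p)^T(s-p)=-r^2y^Tz$, and $\Phi(x^*,s^*)=0$.

Let $\mathcal D$ be the set of pairs with $\Psi\le r\ln^3n$ and all coordinates of $x$ and $s$ in $[\varphi(-R),\varphi(R)]$. Let $\mathcal C$ be the part of $\mathcal D$ where $\Phi\le-r^2\kappa^{-4}$. Then (5.3) holds.

Run Algorithm 2 on $\mathcal C$. Then minimize $\Phi$ over $\mathcal D$, subject to all the cuts, and write the minimizer as $(\varphi(t'),\varphi(-t''))$. The *prediction* $\tilde\theta$ is the componentwise median of $0$, $t'$ and $t''$. If Algorithm 1 gave up, or this last problem is infeasible, set $\tilde\theta=\hat\theta$.

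**Lemma 5.4 (Prediction).** *If the stage is short and the conclusions of Lemma 4.2 hold, then $\Delta(\tilde\theta,\theta^*)=\tilde O(r^2/\kappa^4)$.*

*Proof.* By Lemmas 3.2(a) and 5.1, $(x^*,s^*)\in\mathcal D$, and this pair satisfies every cut. By Lemma 5.3, the minimum of $\Phi$ exceeds $-r^2\kappa^{-4}$. So (2.1) gives
$$\sum_j\Big[B_f\big(x_j^*,\varphi(t'_j)\big)+B_f\big(s_j^*,\varphi(-t''_j)\big)\Big]\le r^2\kappa^{-4}.$$
Now apply Proposition A.4(ii) to each coordinate. ∎

## 6. The Complete Phase and Its Complexity

Lemma 4.2 requires the starting point of a stage to be independent of the sketch. We arrange this by correcting to high accuracy and then rounding.

**Algorithm 3 (One Phase).**

*Step 0. Initialize.* Rescale as in Section 3 and compute the sketch. Draw $\zeta$ uniformly from $[0,1]$. Set $\hat\theta^0=0$, and perform Steps 1–3 for $k=1,\dots,J$.

*Step 1. Predict.* With $\hat\theta=\hat\theta^{k-1}$, run Algorithms 1 and 2 and form $\tilde\theta$.

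*Step 2. Correct.* Run the method of Lemma 3.3 from $\tilde\theta$ and from $\hat\theta^{k-1}$, alternating between the two, until one run finishes.

*Step 3. Round.* Round each coordinate of the result to the nearest point of $n^{-20}(\mathbb Z+\zeta)$. Call the rounded vector $\hat\theta^k$.

*Step 4. Finish.* Add $0.01\cdot\mathbf 1$ to $x(\hat\theta^J)$ and to $s(\hat\theta^J)$. Project the two vectors onto $v+V$ and $v+V^\perp$, and undo the scaling.

*Proof of Proposition 2.2.* Whatever the predictions are, $\|\hat\theta^k-\theta^k\|_\infty\le2n^{-20}$. Before the scaling is undone, the output is therefore within $O(n^{-18})$ of the pair in Lemma 3.2(b), whose coordinates lie in $[1/(20n),21n]$. So the output is always $1$-centered. In the same way, Lemma 3.2(c) shows that the numbers $\Delta^k=\Delta(\hat\theta^{k-1},\theta^k)$ always satisfy $\sum_k\Delta^k\le21n/J$.

With probability at least $1-n^{-10}$ over $\zeta$, no coordinate of any $\theta^k$ is within $n^{-40}$ of a rounding boundary. Fix such a $\zeta$. Then $\hat\theta^k$ is the rounding of the exact point $\theta^k$ for $k\ge1$, so it does not depend on the sketch. By a union bound, the conclusions of Lemma 4.2 hold in all $J$ stages, except with total probability at most $1/n$.

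On this event, the projections are counted as follows.

- The sketch costs $\tilde O(JT)=\tilde O(\sqrt n/\kappa)$, by (4.1).
- The runs of Algorithm 1 cost $\tilde O(Jm\,n^{1/4}\eta^{-46.5})=\tilde O(n^{1/4}\kappa^{3591})$. This is $\tilde O(\sqrt n/\kappa)$, because $3592/14400<1/4$.
- The runs of Algorithm 2 cost $O(JT)$.
- The corrections in short stages cost $\tilde O(Jr/\kappa^2)=\tilde O(\sqrt n/\kappa)$, by Lemmas 5.4 and 3.3.
- In the other stages $\sqrt{\Delta^k}\le\Delta^k/r$, so their corrections cost $\tilde O(n/(Jr))=\tilde O(\sqrt n/\kappa)$.

Off this event the first three bounds still hold, and the corrections cost $\tilde O(J+\sum_k\sqrt{\Delta^k})=\tilde O(\sqrt n)$. This adds $O(1)$ to the expectation. ∎

## 7. Concluding Remarks

*Other Work.* Apart from projections, the algorithm computes eigendecompositions and solves a polynomial number of convex programs of polynomial size in each phase. These programs do not contain $A$, but they are more costly than an ordinary interior-point iteration. We have not analyzed their inexact solution. It is open whether the exponent can be lowered with nearly linear work per projection.

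*The Exponent.* We have not tried to optimize $\beta$, and the constants are far too large for practical use. The theorem shows that the exponent $1/2$ is not optimal for randomized algorithms based on scaling and projection. It does not determine the optimal exponent.

## Appendix

**Proposition A.1.**

(i) *If the nonzero vectors $\rho_t$ are pairwise orthogonal and $Z$ has columns $Z_t$, then $\sum_t|\rho_t^TZ_t|/\|\rho_t\|\le\|Z\|_*$.*

(ii) *Appending a column $\xi$ to a matrix raises its nuclear norm by a nonnegative amount, which is convex in $\xi$. This amount does not increase if other columns are appended first.*

(iii) *Let $M_1,M_2\succeq0$. Suppose that $\operatorname{tr}((M_1-M_2)W^{1/2}UW^{1/2})\le\epsilon^2$ for every diagonal $W\succeq0$ of trace $1$ that vanishes on $\mathcal B$, and every orthogonal projection $U$ of rank at most $T$. If $Z$ has at most $T$ columns and its rows in $\mathcal B$ are zero, then*
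$$\|M_1^{1/2}Z\|_*\le\|M_2^{1/2}Z\|_*+\epsilon\|Z\|_{1,2}.$$

*Proof.* Part (i) is the duality of the operator and nuclear norms.

In (ii), convexity is clear. For a matrix $X$ with $XX^T\succ0$, the amount equals
$$\tfrac12\int_0^1\xi^T(XX^T+t\xi\xi^T)^{-1/2}\xi\,dt,$$
and the inverse square root reverses the semidefinite order. The general case follows by continuity.

For (iii), let $W_{jj}$ be the norm of row $j$ of $Z$, divided by $\|Z\|_{1,2}$. Then $Z=W^{1/2}X$ with $\|X\|_F=\|Z\|_{1,2}$. Compress $W^{1/2}(M_1-M_2)W^{1/2}$ to the column space of $X$, and let $N$ be the positive part of the result. By hypothesis, $\operatorname{tr}N\le\epsilon^2$. Moreover $Z^TM_1Z\preceq Z^TM_2Z+X^TNX$. The trace of the square root is monotone and subadditive, and $\|N^{1/2}X\|_*\le\epsilon\|X\|_F$. ∎

**Proposition A.2** (Johnson–Lindenstrauss; from [4] by polarization). *Let $\Gamma$ have $k$ columns and independent $N(0,1/k)$ entries. For fixed vectors $a,b$ and $0<\vartheta<1$, the probability that $|a^T\Gamma\Gamma^Tb-a^Tb|>\vartheta\|a\|\|b\|$ is at most $4e^{-c_0k\vartheta^2}$, where $c_0>0$ is an absolute constant.*

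**Proposition A.3** (Follow the Regularized Leader). *Identify $(Q,W)\in\mathcal K$ with the block diagonal matrix $X$. Let $G_1,\dots,G_m$ be linear functions given by symmetric matrices of norm $O(1)$. Let $X_i$ maximize*
$$\sum_{l<i}G_l(X)-\sqrt{m\ln n}\,\|X\|_{(\gamma)}^2$$
*over $\mathcal K$, where $\|\cdot\|_{(\gamma)}$ is the Schatten norm of order $\gamma=1+1/\ln n$. Then, for every $X\in\mathcal K$,*
$$\sum_iG_i(X)\le\sum_iG_i(X_i)+O(\sqrt{m\log n}).$$

This is the standard regret bound for a strongly convex regularizer [18, Theorem 2.11], combined with the $(\gamma-1)$-strong convexity of $\frac12\|\cdot\|_{(\gamma)}^2$ [1]. It holds for every sequence, so $G_i$ may depend on $X_i$.

**Proposition A.4.**

(i) *For real $a,b$ and $W=\eta^2+\max\{|a|,|b|\}$,*
$$\frac{|b-a|}{2\sqrt W}\le|\sigma(b)-\sigma(a)|\le\frac{2|b-a|}{\sqrt W},\qquad B_\psi(b,a)\ge\frac{(b-a)^2}{2W}.$$

(ii) *Let $t^*,t',t''\in[-R,R]$, and let $t$ be the median of $0,t',t''$. Then*
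$$\Delta(t,t^*)\le\frac{12R}{\delta}\Big[B_f\big(\varphi(t^*),\varphi(t')\big)+B_f\big(\varphi(-t^*),\varphi(-t'')\big)\Big].$$

*Proof.* (i) Between $a$ and $b$ we have $\psi''\ge1/W$ and $\sigma'\ge1/(2\sqrt W)$, which gives both lower bounds. For the upper bound, assume $b\ge|a|$. If $a\ge0$, integrate $\sigma'(t)\le(\eta^2+t)^{-1/2}$. If $a<0$, use $\sigma(b)-\sigma(a)\le2\sigma(b)$.

(ii) By symmetry, assume $t<t^*$. Put $a=\varphi(t^*)-\varphi(t)$ and $b=\varphi(-t)-\varphi(-t^*)$, so that $\Delta(t,t^*)=ab$. The two divergences, evaluated at $t$ in place of $t'$ and $t''$, are
$$I_1=\int_t^{t^*}\varphi'(u)\big(\varphi(-t)-\varphi(-u)\big)du,\qquad I_2=\int_t^{t^*}\varphi'(-u)\big(\varphi(u)-\varphi(t)\big)du .$$
Both increase as $t$ decreases.

Along the curve, $\varphi(-u)$ is a convex function of $\varphi(u)$. So $I_1\ge ab/2$, which settles the case $t'\le t$.

If $t'>t$, then $t''\le t$ and $t\ge0$. Let $h=\min\{t^*-t,1\}$. Then $b\le2(t^*-t)\le2Rh$. Since $\varphi'(u+h/2)\le2\varphi'(u)$, we have $\varphi(u)-\varphi(t)\ge a/3$ on $[t^*-h/2,t^*]$. Hence $I_2\ge\delta ha/6\ge\delta ab/(12R)$. ∎

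## References

[1] Ball, K., E. Carlen, and E. Lieb. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 463–482.

[2] Christiano, P., J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. 2011. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proceedings of STOC*.

[3] Darvay, Zs. 2003. New interior point algorithms in linear programming. *Advanced Modeling and Optimization* 5, 51–92.

[4] Dasgupta, S., and A. Gupta. 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms* 22, 60–65.

[5] Ene, A., and A. Vladu. 2019. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

[6] Freund, R.M. 1988. Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function. Sloan Working Paper 2048-88, M.I.T.

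[7] Jansen, B., C. Roos, T. Terlaky, and J.-Ph. Vial. 1996. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research* 62, 197–231.

[8] Jiang, S., R. Kyng, and G. Zöcklein. 2026. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

[9] Jin, Y., I. Karmarkar, A. Sidford, and J. Wang. 2025. Reusing samples in variance reduction. arXiv:2509.02526.

[10] Karmarkar, I., L. O'Carroll, and A. Sidford. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[11] Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 373–395.

[12] Kathuria, T., Y.P. Liu, and A. Sidford. 2020. Unit capacity maxflow in almost $O(m^{4/3})$ time. *Proceedings of FOCS*.

[13] Lee, Y.T., and A. Sidford. 2014. Path finding methods for linear programming. *Proceedings of FOCS*.

[14] Mądry, A. 2013. Navigating central path with electrical flows: from flows to matchings, and back. *Proceedings of FOCS*.

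[15] Mut, M., and T. Terlaky. 2014. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online.

[16] Renegar, J. 1988. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming* 40, 59–93.

[17] Saks, M., and S. Zhou. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences* 58, 376–403.

[18] Shalev-Shwartz, S. 2012. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4, 107–194.

[19] Todd, M.J., and Y. Ye. 1996. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* 62, 233–252.

[20] Ye, Y. 1991. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming* 50, 239–258.
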